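# Length Growth in Novelty-Filtered Architecture Search: Self-Tuned Criticality with Closed-Form Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative architecture search fine-tunes a generator on a growing corpus of its own programs, and a novelty filter keeps near-duplicates out of that corpus. The existing convergence theory treats program length as a constant. We ask what the loop does to it. For generators that are probabilistic context-free grammars, with a token-error rate decaying as $t^{-\beta}$, we prove five results: (1) on non-degenerate runs of a branching grammar, mean length grows as $t^{\min(1,\beta/2)+o(1)}$ at every Jaccard threshold, while the corpus holds $\Theta(t/\sqrt{\log t})$ programs; (2) the generator meanwhile converges in total variation to a critical grammar, so quality and elite probability plateau; (3) non-degeneracy always holds for one-type grammars without unary rules, and holds with high probability for any strongly connected branching grammar with a large, balanced seed; (4) for $\beta>2$, total corpus length divided by $t^2$ has an explicit $1/2$-stable limit, and the longest program holds on average about 63% of all tokens; (5) for sequential architectures with a large seed and no errors, mean length is instead asymptotic to $(\log t)^2/(2h)$, where $h$ is the limiting layer entropy.

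## 1 Introduction

Neural architecture search (NAS) increasingly works with programs of unbounded size. In the loop of Khalid et al. [1], a large language model (LLM) writes architectures, the successful and novel ones are stored, and the model is fine-tuned on the stored corpus. Adhikari, Timofte and Ignatov [2] formalised this loop as a parametric Cross-Entropy method. They show that validity decays exponentially with output length and that the novelty filter keeps the generator's entropy positive. They interpret the late cycles as the maintenance of a fixed point.

That analysis takes output length as given, although length is learned along with everything else. *What does the novelty filter do to the length of the generated programs? Does length settle once quality has settled?* We answer both questions when the generator is a probabilistic context-free grammar (PCFG), a model of programs in which modules contain other modules.

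Our main contribution is to identify and solve a feedback loop. Short programs are soon used up, so the filter rejects them, and maximum likelihood then lengthens the generator. Counting distinct programs forces only logarithmic length. A branching grammar, however, raises its mean by stretching its tail, and most of its samples stay short. The filter therefore keeps rejecting most samples, and the effect compounds until length grows polynomially.

Section 2 reviews earlier work and Section 3 defines the process. Section 4 treats branching grammars and Section 5 sequential ones. Section 6 gives a worked example, and Section 7 discusses scope. Complete proofs are in Appendix A.

## 2 Related Work

**Self-training with an accumulating corpus.** Gerstgrasser et al. [3] showed that accumulating data can prevent model collapse. Riis [4] analysed drift and selection for $n$-gram generators. Avestimehr, Duffy and Médard [5] derived discovery rates from a Zipf-tail assumption. In our setting the loop creates the heavy tail itself. To our knowledge, no earlier work gives a growth law for output length under novelty filtering.

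**Probabilistic grammars.** The einspace search space [6] is a PCFG deliberately kept subcritical. Chi and Geman [7] and Chi [8] showed that maximum-likelihood PCFGs generate finite trees and reproduce empirical rule counts. Lemma 7 recalls this. The closest work in spirit is *Pólya Grammars* [9], where delayed reinforcement of productions pushes a grammar towards criticality and the process is proved to halt. We study a different mechanism and determine its rate and limit law.

**Bloat in genetic programming.** The crossover-bias theory [10] attributes bloat to an operator that preserves mean size, followed by selection against small programs. The same idea drives our process, with refitting as the operator and novelty as the selection. Rigorous size bounds are known for mutation-based algorithms on particular fitness functions [11, 12]. Ratle and Sebag [13] found experimentally that learning a stochastic grammar resists bloat. Our results show that a novelty filter can reverse this behaviour.

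**Probabilistic tools.** The square-root singularity of critical branching processes is classical [14], and Lemma 8 proves the uniform version we need. The use of conditional distributions to obtain Poisson limits is also standard [15]. The Poisson–Dirichlet law is described by Pitman and Yor [16].

## 3 Mathematical Framework

### 3.1 Architecture Space and Generator

**Definition 1 (Architecture Space).** A grammar has a finite set $V$ of module types, a start type $A_0$, and a finite rule set $\mathcal R$. Rule $r$ expands a node of type $A(r)$ into ordered children of types $B_1(r),\dots,B_{d_r}(r)$, where $0\le d_r\le D$. A *program* $x$ is a finite derivation tree from $A_0$. Its length $|x|$ is its number of nodes, or equivalently its number of tokens when the rules are listed in preorder.

We assume that the grammar is *strongly connected*: every type can occur below every type. Except in Section 5, we also assume that it is *branching*: some rule has $d_r\ge2$.

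**Definition 2 (Generator).** A generator $p=(p_r)$ gives each type a distribution over its rules and expands nodes independently. Its mean matrix is
$$M_{AB}(p)=\sum_{r:A(r)=A}p_r\,\#\{i:B_i(r)=B\}.$$
Write $\lambda(p)$ for the spectral radius of $M(p)$. The generator is *critical* if $\lambda(p)=1$.

Let $\#_r$ and $\#_A$ count occurrences of a rule and of a type. Maximum likelihood on a corpus $S$ gives $p_r=\#_r(S)/\#_{A(r)}(S)$.

### 3.2 The Novelty-Filtered Process

**Definition 3 (Novelty Filter).** The *shingle* of a node is the list of rules and child positions on the path from the root, ending with the node's own rule. Let $J(x,y)$ be the Jaccard similarity of the shingle sets of $x$ and $y$. For a fixed $\tau\in(0,1]$, we say that $y$ *blocks* $x$ if $J(x,y)\ge\tau$. The case $\tau=1$ is exact deduplication.

**Definition 4 (Iterative Search).** The seed $S_0$ consists of $n_0\ge2$ distinct programs that together use every rule. Cycle $t=0,1,\dots$ has four steps.

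1. **Fine-tune:** let $p_t$ be the maximum-likelihood generator for $S_t$.
2. **Generate:** draw $N$ independent candidates from $p_t$.
3. **Evaluate:** each candidate $x$ passes independently with probability $\rho_t(x)e^{-\varepsilon_t|x|}$.
4. **Filter:** store each passing candidate in turn, unless a stored program blocks it. The result is $S_{t+1}$.

We write
$$n_t=|S_t|,\qquad \Lambda_t=\sum_{x\in S_t}|x|,\qquad \ell_t=\Lambda_t/n_t .$$
By Lemma 7, $\ell_t$ is also the mean output length of $p_t$.

**Assumption 1 (Evaluation).** The functions $\rho_t$ take values in $[\rho_{\min},1]$, where $\rho_{\min}>0$. The error rate is $\varepsilon_t=\varepsilon_0(t+1)^{-\beta}$, with $\varepsilon_0\ge0$ and $\beta>0$. Put $\gamma=\min(1,\beta/2)$ if $\varepsilon_0>0$, and $\gamma=1$ if $\varepsilon_0=0$.

The exponential factor is the token-error model of [2], with per-token validity $e^{-\varepsilon_t}$. The factor $\rho_t$ covers format validity and the quality threshold. A proxy that adds Gaussian noise to a quality in $[0,1]$ gives every program a chance, bounded below, of clearing the threshold. The quality function can then be arbitrary.

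**Definition 5 (Non-Degenerate Run).** For $\delta>0$, let $K_\delta$ be the compact set of generators satisfying
$$\lambda(p)\le1,\qquad \min_{A,B}\big[(I+M(p))^{|V|}\big]_{AB}\ge\delta,\qquad \sum_{r:d_r\ge2}p_r\ge\delta .$$
Let $\mathcal N$ be the event that all the $p_t$ lie in a single $K_\delta$.

Thus $\mathcal N$ says that the learned grammar stays connected and branching. It holds whenever the rule probabilities stay bounded away from zero.

## 4 Main Theoretical Results

### 4.1 Polynomial Growth of Output Length

**Theorem 1 (Length Growth).** *Under Assumption 1, for every $\tau\in(0,1]$, the following hold almost surely on $\mathcal N$.*

1. *$n_t=\Theta(t/\sqrt{\log t})$.*
2. *For some $c>0$ and all large $t$,*
$$c\,t^\gamma\frac{\sqrt{\log t}}{\log\log t}\le\ell_t\le t^\gamma(\log t)^5 .$$
3. *$p_t$ converges to a critical generator $p_\infty$.*

*Proof sketch.* Only a fraction $O(1/\sqrt{\log t})$ of candidates is long enough to be new. The blocked candidates, however, contribute only $O(\sqrt{\log t})$ to the mean length. Each doubling of time therefore multiplies $\Lambda_t/t$ by at least $c\sqrt{\log t}$, until token errors or the finite number of draws intervene. The corpus then grows fast enough to make the parameter changes summable. See Appendices A.2 and A.3.

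**Corollary 2 (Growth Behind a Plateau).** *Almost surely on $\mathcal N$, the output distribution converges in total variation. Hence mean quality and elite probability converge for every bounded quality function. Nevertheless, the output entropy is $\Theta(\ell_t)=t^{\gamma+o(1)}$, while the probability of the most likely program stays bounded away from zero.*

A plateau in quality therefore does not mean that the loop has settled in length. Nor does high entropy imply many new outputs, since the admitted fraction tends to zero.

### 4.2 Non-Degeneracy

**Theorem 3 (Non-Degenerate Runs).** *Under Assumption 1:*

1. *If the grammar has one type and no rule with $d_r=1$, then $\mathcal N$ always holds, for every seed.*
2. *For any strongly connected branching grammar and any $\eta>0$, uniformly over seeds with $\min_r p_{0,r}\ge2\eta$,*
$$\mathbb P(\mathcal N)\ge1-O\!\left(\frac{\log\log n_0}{\sqrt{\log n_0}}\right).$$

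*Proof sketch.* In Part 1, the mean number of children is $1-1/\ell_t$, and only branching rules contribute to it. In Part 2, we bound the total movement of the parameters before they could degenerate. See Appendix A.4.

### 4.3 Closed-Form Limit Laws

Let $v$ and $w$ be the left and right Perron vectors of $M(p)$, normalised by $\sum_Av_A=1$ and $v\cdot w=1$. Define
$$\Gamma(p)=\sum_r v_{A(r)}\,p_r\sum_{i<j}w_{B_i(r)}w_{B_j(r)},\qquad \omega(p)=\frac{w_{A_0}}{\sqrt{\Gamma(p)}} .$$

**Theorem 4 (Corpus Limit Laws).** *Under Assumption 1, suppose that $\rho_t(x)\to\rho$ as $\min(t,|x|)\to\infty$ and that $\mathbb P(\mathcal N)>0$. Condition on $\mathcal N$ and put $\omega=\omega(p_\infty)$.*

1. *If $\varepsilon_0=0$ or $\beta>2$, then*
$$\frac{\Lambda_t}{t^2}\ \Longrightarrow\ \frac{(N\rho\,\omega)^2}{2Z^2},$$
*where $Z$ is standard normal and independent of $p_\infty$. Moreover, $\max_{x\in S_t}|x|/\Lambda_t$ converges in law to the largest weight of the Poisson–Dirichlet distribution $\mathrm{PD}(\tfrac12,0)$.*
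2. *If $\varepsilon_0>0$ and $\beta<2$, then, in probability,*
$$\frac{\Lambda_t}{t^{1+\beta/2}}\ \longrightarrow\ \frac{N\rho\,\omega}{(2+\beta)\sqrt{\varepsilon_0}} .$$

The weight in Part 1 is the largest point of a Poisson process of intensity $z^{-3/2}dz$ on $(0,\infty)$, divided by the sum of its points. Its mean is about $0.63$ [16]. Its law does not depend on the grammar, the seed or the novelty threshold.

*Proof sketch.* Theorem 1 gives $\ell_t/t^\gamma\to\infty$. The generator thus approaches criticality so quickly that its subcriticality is invisible at the lengths that dominate the corpus. The critical asymptotics then determine the Laplace transform. See Appendix A.5.

### 4.4 Necessity of Each Ingredient

**Theorem 5 (Controls).** *Each of the following changes removes polynomial growth, almost surely.*

1. *If the filter is removed and $\rho_t(x)$ is constant, then $\ell_t$ converges to a finite limit.*
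2. *If the generator is frozen at $p_0$, then $\ell_t=O(\log t)$.*
3. *If $\varepsilon_t$ is bounded below by a positive constant, then $\ell_t=O(\log t)$.*

*Proof sketch.* In Part 1, $\ell_t$ is a supermartingale. In Parts 2 and 3, admitted lengths have exponential tails. See Appendix A.6.

## 5 Length Theory for Sequential Architectures

The remaining ingredient is branching. A *sequential grammar* has one type, one leaf rule, and at least two unary rules, called layers. Its programs are words in the layers.

**Theorem 6 (Squared-Logarithm Law).** *Take a sequential grammar with $N=1$, $\tau=1$, $\varepsilon_0=0$ and $\rho_t(x)\equiv\rho$. Fix $\eta>0$. Suppose that $\ell_0\ge(\log n_0)^2$ and that every layer has relative frequency at least $2\eta$ among the seed's layers. With probability tending to one as $n_0\to\infty$, the layer frequencies converge to a distribution of entropy $h>0$, and*
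$$n_t\sim\rho t,\qquad \ell_t\sim\frac{(\log t)^2}{2h}.$$

*Proof sketch.* The corpus contains the typical words of up to $(\log n)/h$ layers. Since the length distribution is geometric, rejecting these words adds about $(\log n)/h$ to the expected length of a new program. The running mean therefore grows like $\sum_{j\le n}(\log j)/(hj)$. See Appendix A.7.

## 6 Illustrative Case Study

Let a module be either a primitive, such as a convolution or an activation, or a binary combination of modules, such as a composition or a sum. Suppose that there are no token errors and that candidates pass with constant probability $\rho$.

Theorem 3(1) applies to every seed. At criticality the binary rules have total probability $1/2$, so $\Gamma=1/2$ and $\omega=\sqrt2$. Thus, at every novelty threshold,
$$\Lambda_t/t^2\Longrightarrow(N\rho/Z)^2 .$$
Without the filter, $\Lambda_t$ grows linearly. Discarding duplicates therefore makes the stored corpus longer by a factor of order $t$.

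**Table 1.** Mean corpus length under the hypotheses of the cited results. The last two rows are orders in probability.

| Setting | $\ell_t$ | Result |
|---|---|---|
| No filter | finite limit | Thm. 5 |
| Frozen generator, or constant error rate | $O(\log t)$ | Thm. 5 |
| Sequential grammar, no errors | $\sim(\log t)^2/(2h)$ | Thm. 6 |
| Branching grammar, errors with $\beta<2$ | $t^{\beta/2}\sqrt{\log t}$ | Thms. 1, 4 |
| Branching grammar, $\beta>2$ or no errors | $t\sqrt{\log t}$ | Thms. 1, 4 |

## 7 Discussion and Limitations

**Relation to the counting bound.** Distinctness alone gives $\ell_t\ge c\log n_t$, which already implies $\lambda(p_t)\to1$. The new content is the polynomial rate, the convergence of the generator and the limit laws. The growth is carried by rare, very long programs, and the median output length stays bounded.

**Limitations.** (i) The generator is an exactly fitted PCFG. We prove nothing about transformers and report no experiments. (ii) The filter uses exact Jaccard similarity on path shingles, whereas deployed filters use MinHash on text shingles. (iii) Polynomial growth requires a decaying error rate, and a context limit would cut it off. Assumption 1 also excludes evaluators that reject some programs with certainty. (iv) For general grammars with small seeds, we do not determine $\mathbb P(\mathcal N)$. (v) The results are asymptotic and are not offered as an explanation of the 22-cycle data in [2].

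**Implications for practice.** Bounded diagnostics can all converge while length diverges. Total corpus length and the share held by the longest program reveal the effect directly.

## 8 Conclusion

Novelty filtering and maximum-likelihood refitting together make programs grow, even when the evaluator gives no reward for length. For branching grammars with decaying token errors, the growth is polynomial and has explicit limit laws. For error-free sequential grammars, it is quadratic in $\log t$. Extending these laws to neural generators and to generation by diffs remains open.

## Appendix A: Full Proofs

Fix $\delta>0$, put $K=K_\delta$, and let $\sigma$ be the first $t$ with $p_t\notin K$. The event $\mathcal N$ is the increasing union of the events $\{\sigma=\infty\}$ over $\delta=1/i$. It therefore suffices to prove Theorems 1 and 4 on $\{\sigma=\infty\}$.

Positive constants $c,C$ may depend on the grammar and on $\delta,N,\tau,\rho_{\min},\varepsilon_0,\beta$, but not on the seed. Write $\kappa=1-\lambda(p)$. The Perron vectors are continuous on $K$, so their entries are bounded above and away from zero there.

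### A.1 Estimates for a Single Cycle

**Lemma 7 (Fitted Length).** *We have $\lambda(p_t)<1$, $\mathbb E_{p_t}|x|=\ell_t$ and $\ell_t\ge c\log n_t$. If $p_t\in K$, then $\kappa(p_t)\asymp1/\ell_t$ and $\#_A(S_t)\ge c\Lambda_t$ for every type $A$.*

*Proof.* Let $g_A=\#_A(S_t)/n_t$. Every node is a root or a child, so $g=e_{A_0}+gM$. Multiplying by $w$ gives $\kappa\,(g\cdot w)=w_{A_0}$. Hence $\kappa>0$, and $\kappa\asymp1/\ell_t$ on $K$. It follows that $g=e_{A_0}\sum_jM^j$ is the vector of expected type counts, whose entries sum to $\mathbb E|x|$.

Since $g(I+M)\le2g$, we have $2^{|V|}g_A\ge\delta\ell_t$ on $K$.

At most $(|\mathcal R|+1)^m$ programs have length at most $m$. Thus at least half of any $n$ distinct programs have length at least $c\log n$. ∎

**Lemma 8 (Length Transform).** *Let $u(s)=\mathbb E_p[1-e^{-s|x|}]$. Uniformly over $p\in K$ and $s\in(0,1]$,*
$$u(s)\asymp\frac{s}{\kappa+\sqrt s}.\tag{1}$$
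*Consequently, for all $m>0$,*
$$\mathbb E_p[|x|\wedge m]\le C\sqrt m,\qquad \mathbb P_p(|x|\ge m)\le C/\sqrt m.\tag{2}$$
*If $p\to p_\infty$ within $K$, $s\to0$ and $\kappa/\sqrt s\to0$, then*
$$u(s)\sim\omega(p_\infty)\sqrt s,\qquad u'(s)\sim\frac{\omega(p_\infty)}{2\sqrt s}.\tag{3}$$

*Proof.* Let $u_A$ be the same transform with root type $A$, taking $e^{-s|x|}=0$ for infinite trees. Put $\mathbf u=(u_A)$ and $U=v\cdot\mathbf u$. Conditioning on the root rule gives
$$(e^s-1)(1-u_A)=u_A-(M\mathbf u)_A+G_A,\tag{4}$$
where
$$G_A=\sum_{r:A(r)=A}p_r\Big[\prod_i(1-u_{B_i})-1+\sum_iu_{B_i}\Big].$$
The bracket equals $\mathbb E(X-1)^+$, where $X$ is a sum of independent Bernoulli variables with means $u_{B_i}$. It is therefore nonnegative, at most $\sum_{i<j}u_{B_i}u_{B_j}$, and at least $u_{B_1}u_{B_2}$ when $d_r\ge2$.

A root of type $A$ has a child of type $B$ with probability at least $M_{AB}/D$, so $u_A\ge M_{AB}u_B/D$. Hence $\mathbf u\ge c(I+M)^{|V|}\mathbf u$, and every $u_A$ is comparable to $U$. The branching condition now gives $v\cdot G\asymp U^2$. Averaging (4) against $v$ yields
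$$(e^s-1)(1-U)=\kappa U+v\cdot G.\tag{5}$$
Thus $\kappa U+U^2\le Cs$. The reverse inequality, up to a constant, follows from (5) when $U\le1/2$ and is trivial otherwise. This proves (1). For (2), use $|x|\wedge m\le2m(1-e^{-|x|/m})$ and Markov's inequality.

In the setting of (3), we have $U\asymp\sqrt s$, and (4) gives $(I-M)\mathbf u=O(s)=o(U)$. Every limit point of $\mathbf u/U$ is therefore fixed by $M(p_\infty)$, and by normalisation equals its Perron vector $w$. Expanding the bracket to second order gives $v\cdot G\sim\Gamma U^2$. Since $\kappa U=o(s)$, equation (5) gives $s\sim\Gamma U^2$, which is the first claim.

Applying that claim at $\theta s$ shows that $u(\theta s)/\sqrt s\to\omega\sqrt\theta$ for each $\theta>0$. These functions of $\theta$ are concave, so their derivatives at $\theta=1$ also converge. ∎

**Lemma 9 (Blocked Length).** *For $p\in K$ and any set $S$ of $n\ge2$ programs,*
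$$\mathbb E_p\big[|x|\,;\ x\text{ is blocked by a member of }S\big]\le C\sqrt{\log n}.$$

*Proof.* We first claim that the product of the rule probabilities along any downward path of $|V|+1$ nodes is at most $1-c$. Otherwise, by compactness, some $p\in K$ has a cycle of types $A_1,\dots,A_j,A_1$ in which each type has a probability-one rule with the next type as a child. Since $Mw\le w$, we get $w_{A_{i+1}}\le w_{A_i}$, strictly unless the rule is unary. All these rules are therefore unary. By irreducibility the cycle contains every type, which contradicts the branching condition.

Fix a program $y$. Mark each of its nodes *open* independently, with the probability of its rule. The number of shingles that $y$ shares with a random $x$ is distributed as the number of nodes of $y$ whose entire root path is open.

By the claim, there is a constant $j$ such that any downward path of $j$ nodes is open with probability at most $\tau/4$. Call a node *good* if it and its nearest $j-1$ ancestors (all ancestors, if there are fewer) are open. Every shared node is good. The expected number of good nodes is at most $\tau|y|/4+D^j$, and each mark affects at most $D^j$ nodes. Blocking requires at least $\tau|y|$ shared shingles, so McDiarmid's inequality gives
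$$\mathbb P_p(y\text{ blocks }x)\le Ce^{-c|y|}.$$

Blocking also requires $|x|\le|y|/\tau$. For a large constant $C'$, the members of $S$ with $|y|\ge C'\log n$ therefore contribute $O(1)$ in total. The other members block only programs of length at most $C'\tau^{-1}\log n$. By (2), these contribute $O(\sqrt{\log n})$. ∎

**Lemma 10 (Parameter Movement).** *For $t<\sigma$, the conditional expectation of $\|p_{t+1}-p_t\|_\infty$ given the first $t$ cycles is at most $C\log(e\ell_t)/\Lambda_t$.*

*Proof.* Put $\Delta_r(x)=\#_r(x)-p_{t,r}\#_{A(r)}(x)$. Then
$$p_{t+1,r}-p_{t,r}=\frac{\sum_{x\in S_{t+1}\setminus S_t}\Delta_r(x)}{\#_{A(r)}(S_{t+1})},$$
and the denominator is at least $c\Lambda_t$ by Lemma 7.

Reveal a candidate in preorder. The partial sums of $\Delta_r$ form a martingale whose increments are bounded by one and vanish after step $|x|$. The total increment over steps $(2^i,2^{i+1}]$ vanishes unless $|x|>2^i$, and has second moment at most $2^i\,\mathbb P(|x|>2^i)$. By Cauchy–Schwarz, (2) and Markov's inequality, its mean absolute value is at most
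$$2^{i/2}\,\mathbb P(|x|>2^i)\le\min(C,\ \ell_t2^{-i/2}).$$
Summing over $i$ gives $\mathbb E|\Delta_r|\le C\log(e\ell_t)$. Finally, sum over the rules and the $N$ candidates. ∎

### A.2 The Doubling Estimate

Consider a candidate in a cycle $t<\sigma$, and condition on everything that precedes it. Let $n$ be the corpus size at that moment. Let $Y$ be the candidate's length if it is stored, and $0$ otherwise. Lemma 9 gives
$$\mathbb E[1-e^{-sY}]\ge\rho_{\min}\big(u(s+\varepsilon_t)-u(\varepsilon_t)\big)-Cs\sqrt{\log n}.$$
If $\ell_t^{-2}\le s\le1$, Lemmas 7 and 8 give $u(s+\varepsilon_t)\ge u(s)\ge c\sqrt s$. Also $u(\varepsilon_t)\le C\sqrt{\varepsilon_t}$. Hence there are constants $c_*,C_*$ such that
$$\mathbb E[1-e^{-sY}]\ge c_*\sqrt s\quad\text{whenever}\quad\max(\ell_t^{-2},C_*\varepsilon_t)\le s\le\frac1{C_*\log n}.\tag{6}$$

Put $\xi_k=\Lambda_{2^k}/2^k$.

**Lemma 11 (Doubling).** *There are constants $k_*,\xi_*,c_1,C_1$ with the following property. Let $k\ge k_*$ and $T=2^k$, and suppose $n_0\le T/\sqrt k$. With probability at least $1-2k^{-2}$, both statements below hold.*

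1. *$n_{2T\wedge\sigma}\le\bar n:=C_1T/\sqrt k$.*
2. *If $\sigma\ge2T$ and $\xi_k\ge\xi_*$, then $\xi_{k+1}\ge c_1\min\big(\xi_k\sqrt k,\ 2^{\gamma k}/\log k\big)$.*

*Proof.* For small $c$, at most $\sqrt T$ programs have length at most $ck$, and each is stored at most once. By (2), each candidate before $\sigma$ is longer than $ck$ with conditional probability at most $C/\sqrt k$. Azuma's inequality gives Part 1 with failure probability at most $e^{-cT/k}\le k^{-2}$.

For Part 2, condition on the first $T$ cycles and suppose $\xi_k\ge\xi_*$. Set
$$b=\min\Big(\frac{\Lambda_T}{\bar n},\ \frac{c_*T^\gamma}{4\log k}\Big),\qquad s=b^{-2}.$$
Consider the candidates in cycles $T\le t<2T$, stopping if $\sigma$ occurs or the corpus size exceeds $\bar n$. Until then, the three conditions of (6) hold for large $k_*$ and $\xi_*$:

- $\ell_t\ge\Lambda_T/\bar n\ge b$.
- $C_*\varepsilon_t\le C_*\varepsilon_0T^{-2\gamma}\le s$.
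- $b^2\ge C_*\log\bar n$, because $\Lambda_T/\bar n=\xi_k\sqrt k/C_1$ and $\log\bar n\le k$.

The stopped process $\exp\sum(c_*/b-sY)$ is therefore a supermartingale. If there is no stopping and $\sum Y\le c_*Tb/2$, its final value is at least $e^{c_*T/(2b)}\ge k^2$. This has probability at most $k^{-2}$. Outside this event and the failure of Part 1, $\sigma\ge2T$ implies $\xi_{k+1}\ge c_*b/4$. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

All statements in this subsection hold almost surely on $\{\sigma=\infty\}$. By Borel–Cantelli, both conclusions of Lemma 11 hold for all large $k$.

**Part 1.** Lemma 11 gives the upper bound. A finite corpus blocks only finitely many programs, whereas its fitted generator has infinite support. While the corpus is unchanged, the chance of a new admission is therefore bounded below, so $n_t\to\infty$.

Since $\ell_t\ge c\log n_t$ and $\varepsilon_t\log t\to0$, the choice $s=1/(C_*\log n)$ eventually satisfies (6). Each candidate is then stored with conditional probability at least $c/\sqrt{\log t}$. Lévy's extension of the Borel–Cantelli lemma gives $n_t\ge ct/\sqrt{\log t}$ for large $t$.

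**Part 2.** Part 1 and Lemma 7 give $\xi_k\ge c\sqrt k\ge\xi_*$ for large $k$. Put $a_k=2^{\gamma k}/\log k$, so that $a_{k+1}\le2a_k$. Once $c_1\sqrt k\ge4$, Lemma 11 gives
$$\xi_{k+1}/a_{k+1}\ge\min(2\xi_k/a_k,\ c_1/2).$$
Hence $\xi_k\ge c_1a_k/2$ eventually. Since $\Lambda_t$ is nondecreasing, $\Lambda_t\ge ct^{1+\gamma}/\log\log t$. Dividing by $n_t$ proves the lower bound.

For the upper bound, let $T=2^k$ and $m=T^{1+\gamma}k^4$. Summing over the candidates before cycle $T\wedge\sigma$,
$$\mathbb P(\Lambda_{T\wedge\sigma}-\Lambda_0\ge m)\le m^{-1}\,\mathbb E\sum(Y\wedge m).$$
If $\gamma=1$, then (2) bounds the right side by $CT/\sqrt m=Ck^{-2}$. If $\gamma<1$, each candidate satisfies
$$\mathbb EY\le\mathbb E\big[|x|e^{-\varepsilon_t|x|}\big]\le\mathbb E\big[|x|\wedge\varepsilon_t^{-1}\big]\le C\varepsilon_t^{-1/2},\tag{7}$$
and the right side is at most $Ck^{-4}$. Thus $\Lambda_t=O(t^{1+\gamma}\log^4t)$, and Part 1 completes the proof.

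**Part 3.** The bounds in Lemma 10 are now summable. By the conditional Borel–Cantelli lemma for nonnegative variables, $\sum_t\|p_{t+1}-p_t\|_\infty<\infty$. The limit lies in $K$, and it is critical because $\kappa(p_t)\asymp1/\ell_t\to0$. ∎

**Corollary 2.** The probability of each program converges, and by (2) the limit is a probability distribution on finite programs. Scheffé's lemma gives convergence in total variation. Also by (2), a fixed finite set of programs always has mass at least $1/2$, which bounds the largest probability from below.

The output entropy is $\sum_Ag_AH_A$, where $H_A$ is the entropy of the rule distribution of type $A$. Lemma 7 gives $g_A\asymp\ell_t$. The first claim in the proof of Lemma 9 excludes generators in $K$ for which every $H_A$ vanishes. By compactness, $\sum_AH_A\asymp1$ on $K$. ∎

### A.4 Proof of Theorem 3

**Part 1.** The corpus contains at most $|\mathcal R|$ programs of length one, and at least one longer program. Hence $\ell_t\ge1+1/(|\mathcal R|+1)$, and
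$$M(p_t)=1-1/\ell_t\ge1/(|\mathcal R|+2).$$
Without unary rules, the branching rules have total probability at least $M(p_t)/D$. So $p_t$ stays in a fixed $K_\delta$.

**Part 2.** Choose $\delta$ so that $K_\delta$ contains every $p$ with $\lambda(p)\le1$ and $\min_rp_r\ge\eta$. Since $\lambda(p_t)<1$ always, the event $\sigma<\infty$ requires $\sum_{t<\sigma}\|p_{t+1}-p_t\|_\infty\ge\eta$.

Let $n_0$ be large, and let $k_0$ be the least $k$ with $2^k/\sqrt k\ge n_0$. Then $k_0\asymp\log n_0$ and $2^{k_0}\asymp n_0\sqrt{k_0}$. Lemma 7 gives $\Lambda_0\ge cn_0k_0$, so $\xi_{k_0}\ge c\sqrt{k_0}$.

With probability $1-O(1/k_0)$, Lemma 11 holds for every $k\ge k_0$. Induction then gives $\xi_{k_0+j}\ge c\sqrt{k_0}\,2^{\gamma j/2}$ whenever $2^{k_0+j}\le\sigma$. Thus $\Lambda_t\ge\underline\Lambda_t$ for all $t<\sigma$, where
$$\underline\Lambda_t=\begin{cases}cn_0k_0,&t<2^{k_0},\\ c\sqrt{k_0}\,2^{k_0+j+\gamma j/2},&2^{k_0+j}\le t<2^{k_0+j+1}.\end{cases}$$

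We have $\ell_t\le\Lambda_t/n_0$, and $\log(e\Lambda/n_0)/\Lambda$ is decreasing for $\Lambda\ge n_0$. Lemma 10 therefore gives
$$\mathbb E\sum_t\|p_{t+1}-p_t\|_\infty\mathbf 1\{t<\sigma,\ \Lambda_t\ge\underline\Lambda_t\}\le\frac C{\sqrt{k_0}}\sum_{j\ge0}\frac{\log k_0+j}{2^{\gamma j/2}}\le\frac{C\log k_0}{\sqrt{k_0}}.$$
Markov's inequality finishes the proof. ∎

### A.5 Proof of Theorem 4

Let $Y_j$ be the stored length of the $j$-th candidate, as in A.2, and let $\mathcal F_j$ be the history up to that candidate. We take $X_{T,j}\ge0$, for $j\le NT$, to be a function of $Y_j$ that tends to zero as $T\to\infty$ for each fixed $j$. Put
$$\varphi_{T,j}=\mathbb E[1-e^{-X_{T,j}}\mid\mathcal F_{j-1}].$$

**Reduction.** Suppose that, on $\{\sigma=\infty\}$, we have $\max_j\varphi_{T,j}\to0$ and $\sum_j\varphi_{T,j}\to\Psi$, where $\Psi$ is bounded by a constant $H$. We claim that
$$\mathbb E\big[Fe^{-\sum_jX_{T,j}}\big]\to\mathbb E\big[Fe^{-\Psi}\big]\tag{8}$$
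for every bounded $\mathcal F_\infty$-measurable $F$ that vanishes off $\{\sigma=\infty\}$.

Stop the martingale $\prod_je^{-X_{T,j}}/(1-\varphi_{T,j})$ just before the predictable product $\prod_j(1-\varphi_{T,j})$ falls below $e^{-H-1}$. Let $W_T$ be its final value. The stopped martingale is bounded by $e^{H+1}$, and its value at any fixed index $m$ tends to one in probability. Hence $\mathbb E[F'W_T]\to\mathbb EF'$ for every bounded $\mathcal F_m$-measurable $F'$. By $L^1$ approximation, the same holds for every bounded $\mathcal F_\infty$-measurable $F'$.

On $\{\sigma=\infty\}$ there is no stopping for large $T$, and $e^{-\Psi}W_T-e^{-\sum_jX_{T,j}}\to0$. Taking $F'=Fe^{-\Psi}$ proves (8).

For any fixed $a\in(0,1)$, Theorem 1 and Lemma 7 give
$$p_t\to p_\infty,\qquad T^\gamma\kappa(p_t)\to0,\qquad\text{uniformly over }aT\le t<T.\tag{9}$$

**Part 1.** Let $f(z)=\theta z+f_0(z)$, where $\theta\ge0$ and $f_0\ge0$ is continuous with compact support in $(0,\infty)$. Take $X_{T,j}=f(Y_j/T^2)$. Constants may now depend on $f$. Since $f(z)\le Cz$, equation (1) gives $\varphi_{T,j}\le C/T$.

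Let $\nu(dz)=z^{-3/2}dz/(2\sqrt\pi)$, so that $\int(1-e^{-sz})\,\nu(dz)=\sqrt s$. For any choice of $t\in[aT,T)$, put $\mu_T=T\,\mathbb P_{p_t}(|x|/T^2\in\cdot)$. By (3) and (9),
$$\int(1-e^{-sz})\,\mu_T(dz)\to\omega\sqrt s\qquad(s\ge0).$$
By the continuity theorem for Laplace transforms, the finite measures $(1-e^{-z})\mu_T(dz)$ converge weakly on $[0,\infty)$ to $\omega(1-e^{-z})\nu(dz)$. This limit has no atom at zero, and $(1-e^{-f(z)})/(1-e^{-z})$ is bounded and continuous.

Since $\varepsilon_tT^2\to0$, the pass probability tends to $\rho$ uniformly for $|x|/T^2$ in compact subsets of $(0,\infty)$. By Lemma 9, blocking changes $\varphi_{T,j}$ by only $O(T^{-2}\sqrt{\log T})$. Thus $T\varphi_{T,j}\to\rho\omega\int(1-e^{-f})\,d\nu$, uniformly over cycles in $[aT,T)$. Earlier cycles contribute at most $Ca$ to the sum. Letting $a\to0$, we obtain (8) with
$$\Psi=N\rho\omega\int(1-e^{-f})\,d\nu,$$
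which is bounded because $\omega$ is bounded on $K$.

Given $p_\infty$, the quantity $e^{-\Psi}$ is the joint Laplace functional of a Poisson process of intensity $N\rho\omega\nu$ and the sum of its points. The rescaled lengths and their sum therefore converge jointly to that pair, since the seed is negligible. The sum has Laplace transform $e^{-N\rho\omega\sqrt\theta}$, which is that of $(N\rho\omega)^2/(2Z^2)$. Tightness of the sum prevents points from escaping to infinity, so the largest point converges jointly too. By scaling, its ratio to the sum has a law independent of $N\rho\omega$.

**Part 2.** Take $X_{T,j}=sY_j$ with $s=\theta T^{-1-\gamma}$ and $\theta>0$. By (7), $\varphi_{T,j}\le C/T$. For $t\in[aT,T)$ we have $s=o(\varepsilon_t)$ and $\kappa(p_t)=o(\sqrt{\varepsilon_t})$. Hence (3) gives
$$\mathbb E\big[e^{-\varepsilon_t|x|}(1-e^{-s|x|})\big]=u(s+\varepsilon_t)-u(\varepsilon_t)\sim\frac{\omega s}{2\sqrt{\varepsilon_t}}.$$
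Blocked programs and programs of length at most $\log T$ contribute $O(s\sqrt{\log T})$, which is negligible. On the remaining programs, $\rho_t(x)\to\rho$ uniformly. Summing over candidates and letting $a\to0$ gives (8) with $\Psi=\theta A$, where
$$A=\frac{N\rho\omega}{(2+\beta)\sqrt{\varepsilon_0}}.$$
Apply (8) with $(\theta,F)=(2,\mathbf 1_{\sigma=\infty})$ and with $(1,e^{-A}\mathbf 1_{\sigma=\infty})$. This gives
$$\mathbb E\big[(e^{-\Lambda_T/T^{1+\gamma}}-e^{-A})^2;\ \sigma=\infty\big]\to0,$$
and hence convergence in probability. ∎

### A.6 Proof of Theorem 5

**Part 1.** The identity $\mathbb E_{p_t}|x|=\ell_t$ also holds for corpora with repetitions. Given which candidates pass, each stored candidate has expected length
$$\frac{\mathbb E[|x|e^{-\varepsilon_t|x|}]}{\mathbb E[e^{-\varepsilon_t|x|}]}\le\ell_t,$$
because $|x|$ and $e^{-\varepsilon_t|x|}$ have nonpositive covariance. So $\ell_t$ is a nonnegative supermartingale and converges.

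**Part 2.** During generation, the total $w$-weight of the unexpanded nodes has bounded increments and drift at most $-\kappa(p_0)\min_Aw_A<0$. By Azuma's inequality, $|x|$ has an exponential tail. By Borel–Cantelli, the candidates of cycle $t$ have length $O(\log t)$.

**Part 3.** If $\varepsilon_t\ge\varepsilon>0$, a candidate longer than $2\varepsilon^{-1}\log t$ passes with probability at most $t^{-2}$. Apply Borel–Cantelli. ∎

### A.7 Proof of Theorem 6

In this subsection, subscripts count stored programs instead of cycles. Write $L=\log n$, and let $\ell_{\rm seed}$ be the seed's mean length. Let $P_n$ be the layer frequencies and $P_n(x)$ their product along $x$. Then
$$p_n(x)=\ell_n^{-1}(1-\ell_n^{-1})^{|x|-1}P_n(x),$$
and the next stored program $x_{n+1}$ has law $p_n$ conditioned to avoid $S_n$. With $\mathbb E_n$ denoting conditional expectation, define
$$X_n=\sum_{x\in S_n}P_n(x),\qquad b_n=\mathbb E_n|x_{n+1}|-\ell_n,\qquad W_n=\prod_{j=n_0}^{n-1}\frac{\ell_{j+1}}{\mathbb E_j\ell_{j+1}}.$$
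Since $\mathbb E_j\ell_{j+1}=\ell_j+b_j/(j+1)$,
$$\ell_n=W_n\Big(\ell_{\rm seed}+\sum_{j=n_0}^{n-1}\frac{b_j}{(j+1)W_j}\Big).\tag{10}$$

Let $\zeta$ be the first $n$ at which $\min P_n<\eta$, or $\ell_n<aL^2$, or $W_n\notin[1/2,2]$. The constant $a\in(0,1)$ is chosen in Step 3, and $n_0$ is large in terms of $a$. The constants $c,C$ do not depend on $a$.

**Step 1: drift.** For $n<\zeta$, the stored words with $m$ layers have $P_n$-mass at most $\min(1,n(1-\eta)^m)$. Hence
$$X_n\le CL,\qquad\sum_{x\in S_n}|x|P_n(x)\le CL^2,\qquad p_n(S_n)\le\frac C{aL}\le\frac12.\tag{11}$$
Because $|x|-\ell_n$ is centred under $p_n$,
$$b_n=\frac1{1-p_n(S_n)}\sum_{x\in S_n}P_n(x)\,(1-\ell_n^{-1})^{|x|-1}\Big(1-\frac{|x|}{\ell_n}\Big).$$
The factor multiplying $P_n(x)$ in the sum lies in $[1-2|x|/\ell_n,\,1]$. So (11) gives $b_n=X_n+O(1/a)$.

Also $\mathbb E_n|x_{n+1}|^2\le4\ell_n^2$, so the $n$-th factor of $W$ has mean one and variance at most $4/n^2$. Thus $W_{n\wedge\zeta}$ converges, and by Doob's inequality it stays in $[1/2,2]$ with probability $1-O(1/n_0)$. On that event, (10) gives $\ell_n\le2\ell_{\rm seed}+CL^2$ for $n\le\zeta$.

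**Step 2: coverage.** An absent word $x$ is stored next with probability at least $p_n(x)$. Hence $\mathbf 1\{x\notin S_n\}\exp\sum_{j=n_0}^{n-1}p_j(x)$ is a supermartingale. A union bound shows that, outside an event of probability $\sum_{n\ge n_0}e^{CL^2-L^3}=o(1)$, the following holds for all $n$ and $x$:
$$|x|\le L^2\ \text{ and }\ \sum_{j=n_0}^{n-1}p_j(x)\ge L^3\quad\Longrightarrow\quad x\in S_n.\tag{12}$$

**Step 3: length stays large.** Work on the events of Steps 1 and 2, and put $n_1=(n_0+\ell_{\rm seed})^4$. For $n_1\le n<\zeta$ and $n/2\le j<n$, we have $\ell_j\le n^{1/3}$. Every word with $m\le cL$ layers then has $p_j(x)\ge n^{-1/3}(\eta/2)^m\ge n^{-1/2}$. By (12), all such words are stored, so $X_n\ge cL$.

For $n\le\zeta$, equation (10) now gives
$$\ell_n\ge\tfrac12\ell_{\rm seed}+c(L^2-\log^2n_1)^+-CL/a\ \ge\ c'L^2-CL/a,$$
where we used $\log^2n_1\le C\ell_{\rm seed}$. Choose $a=\min(c',1)/2$. For large $n_0$, the condition $\ell_n<aL^2$ then never causes stopping.

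**Step 4: frequencies converge.** For a layer $r$, put $\Delta(x)=\#_r(x)-P_{n,r}(|x|-1)$. Then
$$P_{n+1,r}-P_{n,r}=\frac{\Delta(x_{n+1})}{n(\ell_n-1)+|x_{n+1}|-1}.$$
Let $n<\zeta$. Since $|\Delta(x)|\le|x|$, replacing the denominator by $n(\ell_n-1)$ causes an error of mean absolute value $O(n^{-2})$. The variable $\Delta$ is centred under $p_n$, so (11) gives $\mathbb E_n\Delta(x_{n+1})=O(1)$.

The modified increment therefore has conditional mean $O(1/(n\log^2n))$ and variance $O(n^{-2})$. Both bounds are summable, and their sums tend to zero as $n_0\to\infty$. Hence $P_{n\wedge\zeta}$ converges, and with probability $1-o(1)$ it never moves by $\eta$ from its initial value. Together with Steps 1 and 3, this gives $\zeta=\infty$ with probability $1-o(1)$.

**Step 5: the constant.** On the event just obtained, $P_n\to P_\infty$, $W_n\to W_\infty>0$ and $\ell_n\asymp L^2$. Let $h$ be the entropy of $P_\infty$, and fix $\theta\in(0,1)$.

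By Chebyshev's inequality, uniformly over $\theta L\le m\le CL$, all but $o(1)$ of the $P_n$-mass of $m$-layer words satisfies $-\log P_j(x)=m(h+o(1))$ for every $j\in[n/2,n]$. Call these words typical.

- If $m\le(1-\theta)L/h$, typical words have $\sum_jp_j(x)\ge n^{\theta-o(1)}$. They are all stored, by (12).
- If $m\ge(1+\theta)L/h$, each typical word has mass at most $n^{-1-\theta+o(1)}$. The stored ones therefore have total mass $o(1)$.

Each remaining value of $m\le CL$ contributes at most one to $X_n$, and there are $O(\theta L+1)$ of them. Values $m>CL$ contribute $O(1)$ in total for large $C$. Letting $\theta\to0$ gives $b_n\sim X_n\sim L/h$, and (10) yields $\ell_n\sim L^2/(2h)$.

Finally, (11) shows that the admission probability per cycle tends to $\rho$. The corpus size after $t$ cycles is therefore asymptotic to $\rho t$, and so $L\sim\log t$. ∎
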